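# A primal-dual block-coordinate method with dimension-free accuracy on every constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $p$ convex functions of separate blocks of variables, coupled by $m$ linear constraints with coefficients of any sign. We give a randomized block-coordinate primal-dual method in which each constraint adapts its own price and preconditioner. After $t+\log p$ proximal steps per block on average, every constraint holds up to $O(\log(mt)/t)$ times its own scale, and the expected cost exceeds the optimum by $O(1/t)$. The scale of a constraint is a bound on the Euclidean norm of the $p$ contributions that a solution makes to it. All other data enter the feasibility bound only inside the logarithm, and Lagrange multipliers need not exist. For feasibility problems the rate is $O(\log m/t)$, which is optimal among local algorithms. As consequences, we obtain a guarantee for every customer class in congested optimal transport, and an answer to a question of Chen, Graur and Sidford on multicommodity flows.

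## 1. Introduction

A network of $p$ agents has to solve

$$
\min_x\ G(x)=\sum_{j=1}^p G_j(x_j)\quad\text{subject to}\quad Ax=\sum_{j=1}^pA_jx_j\le b, \tag{P}
$$

where agent $j$ controls $x_j\in\mathbb R^{n_j}$, $A_j\in\mathbb R^{m\times n_j}$, and $G_j=g_j+h_j$ is convex with $h_j$ smooth. Private constraints are included in $g_j$. An equality constraint counts as two rows.

Luke and Malitsky (2018), building on Malitsky (2017), gave a block-coordinate version of the algorithm of Chambolle and Pock (2011) that tolerates missing multipliers and inconsistent constraints. Bilenne (2024) added smooth terms, matrix preconditioners and acceleration. On a transport problem, he observed that constant parameters were sensitive to tuning, while the accelerated ones were almost insensitive to the size of the network.

This raises a general question: can the number of updates per agent (*epochs*) needed to satisfy every constraint be made essentially independent of the size, the scaling and the multipliers of (P)? The Euclidean estimates in those papers do not settle it. Their constants are sums over all constraints, so a single constraint can lose a factor $\sqrt m$. With constant parameters, the stated rate for the residual also drops from $1/t$ to $1/\sqrt t$ when there is no multiplier.

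We answer the question up to one logarithm. Suppose that we know numbers $\rho_i>0$ such that a solution $x^*$ satisfies

$$
\sum_{j=1}^p (A_jx_j^*)_i^2\le\rho_i^2,\qquad i=1,\dots,m. \tag{1}
$$

If the contributions $(A_jx_j^*)_i$ are nonnegative, $\rho_i=b_i$ is always valid. If moreover no agent uses more than a fraction $\beta$ of a resource, $\rho_i=\sqrt\beta\,b_i$ is valid. Our method reaches $(Ax-b)_i\le\varepsilon\rho_i$ for all $i$ in $\tilde O(1/\varepsilon)$ epochs. It needs no sign condition, strong convexity or constraint qualification.

Guarantees on every constraint are mostly found in the literature on approximation algorithms. Decomposition methods with linear subproblems need a number of calls proportional to $\varepsilon^{-2}$ (Grigoriadis and Khachiyan, 1994; Plotkin et al., 1995). The recent bound of Kolmogorov (2026) for mixed block constraints also grows with the width of the problem. Our subproblems have quadratic terms, so we use a stronger oracle. Width-independent $1/\varepsilon$ rates are known for explicit packing and covering linear programs (Allen-Zhu and Orecchia, 2019; Diakonikolas and Kornowski, 2026). Area convexity gives the rate $1/\varepsilon$ in terms of the $\ell_1$ norms of the rows (Sherman, 2017; Boob et al., 2019; Jambulapati and Tian, 2023).

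The closest result for general convex blocks is due to Chen et al. (2025). For nonnegative contributions they use $p\,m^{o(1)}/\varepsilon$ block subproblems, and they ask whether $\tilde O(p/\varepsilon)$ suffice for multicommodity flows. We obtain this with a randomized method. We also allow signed contributions and measure them in the $\ell_2$ norm (1), which can be $\sqrt p$ times smaller than the $\ell_1$ norm.

Several ingredients are borrowed. The dual extrapolation is that of Luke and Malitsky (2018), and exponential prices are classical (Tseng and Bertsekas, 1993). Tying the primal metric to the dual weights is Sherman's idea, and Poisson clocks are used as in Even et al. (2021). The new ingredient is a potential function for a single constraint, which allows its preconditioner to move while most agents hold outdated decisions.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_M^2=\langle Mz,z\rangle$ for $M\succeq0$, and $z^+=\max(z,0)$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. The largest relative violation at $x$ is

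$$
r(x)=\max_i\ (Ax-b)_i^+/\rho_i .
$$

## 2. Algorithm and main results

Let $X_j=\{z:\ |(A_jz)_i|\le\rho_i\text{ for all }i\}$ and $X=\prod_jX_j$.

**Assumption 2.1.**

(i) Each $g_j$ is proper, convex and lower semicontinuous, and $G_{\min}=\inf_XG$ is finite.

(ii) Each $h_j$ is convex and differentiable, and for some $\Lambda_j\succeq0$ and all $z,z'$,
$$h_j(z')\le h_j(z)+\langle\nabla h_j(z),z'-z\rangle+\tfrac12\|z'-z\|_{\Lambda_j}^2 .$$

(iii) For each $j$, either $\Lambda_j\succ0$ or $\operatorname{dom}g_j$ is bounded.

We put $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_p)$. A point of $\operatorname{dom}G$ that satisfies (1) is called *admissible*. Admissible points belong to $X$. In describing and analysing the algorithm, we divide row $i$ of $(A,b)$ by $\rho_i$, so that $\rho_i=1$.

Time starts at $t_0=1-\log p$. Each agent is activated by an independent Poisson clock of rate one, and $x(t)$ is the current decision. Define $\sigma(t)=\min(1,e^{t-1})$ and

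$$
\theta(t)=\sigma(t)\,(Ax(t)-b)+\int_1^{\max(1,t)}(Ax(\tau)-b)\,d\tau . \tag{2}
$$

Row $i$ has a state $\xi_i=(\theta_i,u_i,v_i)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$. From this state it computes a price $y_i>0$ and a weight $w_i>0$ by rule (6) below. A *step of agent $j$* computes

$$
\hat x_j\in\operatorname*{argmin}_{z\in X_j}\Big\{\sigma\big[g_j(z)+\langle\nabla h_j(x_j)+A_j^\top y,z\rangle\big]+\tfrac12\|z-x_j\|_{\Lambda_j}^2+\sum_i\frac{w_i}2\Big((A_jz)_i-\frac{v_{ij}}{w_i}\Big)^2\Big\} \tag{3}
$$

and sets

$$
x_j\leftarrow\hat x_j,\qquad u_{ij}\leftarrow(A_j\hat x_j)_i,\qquad v_{ij}\leftarrow w_i\,(A_j\hat x_j)_i\qquad(i=1,\dots,m). \tag{4}
$$

A minimizer exists by Assumption 2.1. Ties are broken by any measurable rule.

> **Algorithm 1: Primal-dual block coordinate descent with adaptive rows**
>
> **Parameters:** $\delta>0$ and $\eta=\delta/(3m)$.
>
> **Initialization:** Set $x=x^0$ and $u_i=v_i=0$. Let each agent take one step, in any order, with $\sigma=1/p$, $y=0$, and weights computed from the current states $(3,u_i,v_i)$.
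>
> **Whenever the clock of agent $j$ rings at a time $t>t_0$:**
> 1. Compute $\theta$ by (2) and $(y,w)$ by (6), using the values just before $t$.
> 2. Perform the step (3)–(4) with $\sigma=\sigma(t)$.
>
> **Output at time $t\ge1$:** $\displaystyle s(t)=\frac1t\Big(x(t)+\int_1^tx(\tau)\,d\tau\Big)$.

The expected number of steps up to time $t$, including initialization, is $p(t+\log p)$. A step only reads and changes the rows in which the agent appears.

### Prices and preconditioners

Consider one row, with state $\xi=(\theta,u,v)$. Put $\Psi_1=\eta^2e^{\theta/50}$ and $\Psi_2=\Psi_1e^{\|u\|^2/300}$. For $\omega>0$, let

$$
Q_1(\omega)=\omega+\frac{\Psi_1+\|v\|^2+\frac18\|v-\omega u\|^2}{2\omega},\qquad
Q_2(\omega)=3\omega+\frac{\Psi_2+\|v\|^2}{2\omega}. \tag{5}
$$

Their minimizers and minimum values are

$$
\omega_1=\sqrt{\frac{8\Psi_1+9\|v\|^2}{16+\|u\|^2}},\qquad H_1=\sqrt{\big(2+\tfrac18\|u\|^2\big)\big(\Psi_1+\tfrac98\|v\|^2\big)}-\tfrac18\langle u,v\rangle,
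$$

$$
\omega_2=\sqrt{\frac{\Psi_2+\|v\|^2}6},\qquad H_2=\sqrt{6(\Psi_2+\|v\|^2)} .
$$

The row is in *regime* $k=1$ if $\|u\|^2\le150$ and $H_1<H_2$, and in regime $k=2$ otherwise. Its weight, price and potential are

$$
w=\omega_k,\qquad y=\frac{\Psi_k}{100\,\omega_k},\qquad H(\xi)=H_k. \tag{6}
$$

These depend only on the four numbers $\theta$, $\|u\|^2$, $\|v\|^2$ and $\langle u,v\rangle$. We have not optimized the constants.

**Theorem 2.2 (Accuracy on every constraint).** *Let Assumption 2.1 hold, let $x^*$ be admissible, and put*

$$
C=\delta+\tfrac12\|x^0-x^*\|_\Lambda^2,\qquad\Delta=G(x^*)-G_{\min},\qquad L(z)=\log\frac{3m(C+z)}\delta .
$$

*Let $t\ge1$. If $Ax^*\le b$, then*

$$
\mathbb E\,G(s(t))\le G(x^*)+C/t,
$$

*and the following two statements hold.*

*(i) Suppose that $G(x)\ge G(x^*)-B\,r(x)$ on $X$ for some $B\ge0$. This is the case, with $B=\sum_i\rho_iy_i^*$, if $x^*$ is optimal and $y^*$ is a Lagrange multiplier. Then*

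$$
\mathbb E\,r(s(t))\le\frac{200\,L(100B)}t,\qquad
\mathbb E\,|G(s(t))-G(x^*)|\le\frac{C+400B\,L(100B)}t .
$$

*(ii) Whether or not a multiplier exists, for every $z\ge0$,*

$$
\mathbb E\,r(s(t))\le\frac{100\,L(t\Delta)}t,\qquad
\mathbb P\Big(r(s(t))>\frac{100\,(L(t\Delta)+z)}t\Big)\le e^{-z}.
$$

*If the constraints may be inconsistent and only $r(x^*)\le1$ is assumed, the bounds in (ii) hold with $r(s(t))$ replaced by $r(s(t))-5\,r(x^*)$.*

When each $G_j$ is handled exactly in (3), so that $h=0$ and $\Lambda=0$, we have $C=\delta$. The excess cost can then be made as small as desired, at a logarithmic price in feasibility. In the consistent case, (ii) and the Borel–Cantelli lemma give $r(s(t))=O(\log t/t)$ almost surely along integer times.

### Optimality of the rate

Call two agents neighbours if some row involves both. An algorithm is *$R$-local* if the output of each agent $j$ is a point of $\operatorname{dom}G_j$ determined by $A$, $b$, $\rho$, a shared random seed, and the functions $G_l$ of the agents within distance $R$ of $j$. Any method that uses $R$ rounds of messages between neighbours is $R$-local, whatever its local computations.

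**Theorem 2.3 (Lower bound).** *Let $3\le\gamma\le R\le2^\gamma$ be integers. There is a family of feasible transport problems with zero costs, $m\le4R\,2^\gamma$ equality constraints, valid scales $\rho_i=1$ and at most three neighbours per agent, with the following property. The output $s$ of any $R$-local algorithm satisfies, on some member of the family,*

$$
\mathbb E\,r(s)\ge\frac\gamma{12R}\ge\frac{\log m}{24R}.
$$

On these problems Theorem 2.2 gives $\mathbb E\,r(s(t))\le100\log(6m)/t$. To compare the two bounds, order the initialization by a proper 4-colouring of the agents, so that it carries information over at most three hops. Afterwards, the probability that the agents of some path with $k$ vertices are activated in order by time $t$ is at most $p\,3^k(t-t_0)^k/k!$. Information therefore travels $O(t+\log p)$ hops with high probability. For $t\ge\log p$, the bounds match up to a constant factor.

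## 3. Convergence analysis

Fix an admissible $x^*$ with $\varepsilon_0:=r(x^*)\le1$, and put $u_{ij}^*=(A_jx_j^*)_i$. By (1), $\|u_i^*\|\le1$ for every row.

### 3.1. Interpretation as a primal-dual algorithm

Between activations, (2) gives $\dot\theta=\sigma(Ax-b)$. At a step of agent $j$, the vector $\theta$ jumps by $\sigma A_j(\hat x_j-x_j)$. These are the residual and extrapolation terms of the dual update in Bilenne (2024, Algorithm 1). Constant weights and prices proportional to $\theta$ would give a continuous-time form of that algorithm on $X$. For $t\ge1$,

$$
\theta(t)=t\,(As(t)-b). \tag{7}
$$

After initialization, $u_{ij}=(A_jx_j)_i$. At all times, (3) and (4) give $|u_{ij}|\le1$ and $u_{ij}v_{ij}\ge0$. We call a row state with these last two properties *valid*.

### 3.2. Proximal step

**Lemma 3.1.** *Let $\hat x_j$ be given by (3) with $0<\sigma\le1$. Put $\hat u_{ij}=(A_j\hat x_j)_i$ and $a_{ij}=w_i\hat u_{ij}-v_{ij}$, which is the increment of $v_{ij}$. Then*

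$$
\sigma\big[G_j(\hat x_j)-G_j(x_j^*)\big]+\tfrac12\|\hat x_j-x_j^*\|_{\Lambda_j}^2-\tfrac12\|x_j-x_j^*\|_{\Lambda_j}^2
\le-\sum_i(\sigma y_i+a_{ij})(\hat u_{ij}-u_{ij}^*). \tag{8}
$$

*Proof.* The optimality condition of (3), tested at $x_j^*\in X_j$, shows that the right side of (8) is at least

$$
\sigma\big[g_j(\hat x_j)-g_j(x_j^*)+\langle\nabla h_j(x_j),\hat x_j-x_j^*\rangle\big]+\langle\Lambda_j(\hat x_j-x_j),\hat x_j-x_j^*\rangle .
$$

By Assumption 2.1(ii), the first inner product is at least $h_j(\hat x_j)-h_j(x_j^*)-\frac12\|\hat x_j-x_j\|_{\Lambda_j}^2$. The second equals

$$
\tfrac12\|\hat x_j-x_j\|_{\Lambda_j}^2+\tfrac12\|\hat x_j-x_j^*\|_{\Lambda_j}^2-\tfrac12\|x_j-x_j^*\|_{\Lambda_j}^2 .
$$

Since $\sigma\le1$, (8) follows. ∎

### 3.3. Properties of $H$

The next lemma concerns a single row and is proved in Section 4. Its part (c) holds for arbitrary responses of the agents. This is why no structure is required of the functions $G_j$.

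**Lemma 3.2.** *Let $\xi=(\theta,u,v)$ be valid, with weight $w$ and price $y$.*

*(a) $H(\xi)-\|v\|\ge\max(\eta e^{\theta/100},\,20y)$.*

*(b) For fixed $(u,v)$, the function $\theta\mapsto H$ is increasing and locally Lipschitz. Its derivative is $y$, except possibly at isolated points.*

*(c) Let $\sigma\in[0,1]$ and $\hat u\in[-1,1]^p$. Let $\xi^j$ be obtained from $\xi$ by replacing $\theta$, $u_j$, $v_j$ with $\theta+\sigma(\hat u_j-u_j)$, $\hat u_j$, $w\hat u_j$, respectively. Put*

$$
e_j=H(\xi^j)-H(\xi)-\hat u_j(w\hat u_j-v_j)-\sigma y(\hat u_j-u_j).
$$

*Then $\sum_je_j\le0$.*

*(d) In (c), $e_j\le0$ for each $j$ with $u_j=v_j=0$.*

### 3.4. Main descent argument

Define

$$
W=\eta+\sum_i\big[H(\xi_i)-\langle v_i,u_i^*\rangle\big]+\tfrac12\|x-x^*\|_\Lambda^2,
$$

$$
V(t)=W(t)+\sigma(t)\,[G(x(t))-G_{\min}]+\int_1^{\max(1,t)}[G(x(\tau))-G_{\min}]\,d\tau .
$$

Since $\|u_i^*\|\le1$, Lemma 3.2(a) gives

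$$
V\ge W\ge\eta\Big(1+\sum_ie^{\theta_i/100}\Big),\qquad V\ge20\sum_iy_i . \tag{9}
$$

**Proposition 3.3.** *For every $t\ge1$,*

$$
\mathbb E\Big[\eta\,e^{t\,r(s(t))/100}+t\,\big(G(s(t))-G_{\min}\big)\Big]\le e^{\varepsilon_0t/20}\,(C+t\Delta). \tag{10}
$$

*Proof.* We begin with the initialization. Before the first step,

$$
H(3,0,0)=\sqrt2\,\eta e^{3/100}\le2\eta,
$$

so $W\le C$. During initialization the first component of each row state stays equal to $3$, and the agent about to move has $u_{ij}=v_{ij}=0$. Lemma 3.2(d), used with $\sigma=0$, shows that $H(\xi_i)$ increases by at most $\hat u_{ij}a_{ij}$.

Combine this with (8), where $\sigma=1/p$ and $y=0$. The step of agent $j$ then increases $W$ by at most $[G_j(x_j^*)-G_j(\hat x_j)]/p$. After all $p$ steps,

$$
W+[G(x)-G(x^*)]/p\le C.
$$

The value $3$ is now replaced by $\theta_i(t_0)=(Ax-b)_i/p\le(2p+\varepsilon_0)/p\le3$. By Lemma 3.2(b), this does not increase $W$. Hence

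$$
V(t_0)\le C+\Delta/p. \tag{11}
$$

Between activations, each $\theta_i$ is constant or strictly monotone. Lemma 3.2(b) therefore gives, at almost every time,

$$
\dot V=\sigma\langle y,Ax-b\rangle+\sigma\,[G(x)-G_{\min}]. \tag{12}
$$

Let $J_j$ be the jump that $V$ would make if agent $j$ were activated at the current time. Apply Lemma 3.2(c) to row $i$ with the vector $(\hat u_{ij})_j$ of these possible responses, and call the resulting numbers $e_{ij}$. Then

$$
\begin{aligned}
J_j={}&\sum_i\big[e_{ij}+a_{ij}(\hat u_{ij}-u_{ij}^*)+\sigma y_i(\hat u_{ij}-u_{ij})\big]\\
&+\tfrac12\|\hat x_j-x_j^*\|_{\Lambda_j}^2-\tfrac12\|x_j-x_j^*\|_{\Lambda_j}^2+\sigma\,[G_j(\hat x_j)-G_j(x_j)]\\
\overset{(8)}\le{}&\sum_ie_{ij}-\sigma\sum_iy_i(u_{ij}-u_{ij}^*)-\sigma\,[G_j(x_j)-G_j(x_j^*)].
\end{aligned}
$$

Sum over $j$, use $\sum_je_{ij}\le0$ for every row, and add (12). This gives

$$
\dot V+\sum_jJ_j\le\sigma\big(\Delta+\langle y,Ax^*-b\rangle\big)\overset{(9)}\le\sigma\Big(\Delta+\frac{\varepsilon_0}{20}V\Big). \tag{13}
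$$

Let $S(t)=\sigma(t)+(t-1)^+$. Then $\dot S=\sigma$, $S(t_0)=1/p$, and $S(t)=t$ for $t\ge1$. Consider

$$
U=e^{-\varepsilon_0S/20}\,V-\Delta\,S .
$$

By (11), $U(t_0)\le C$. By (13), the drift of $U$ plus the sum of its $p$ possible jumps is nonpositive.

Let $\tau_N$ be the time of the $N$th activation. On $[t_0,\min(t,\tau_N)]$, the vector $\theta$ is bounded because $|u_{ij}|\le1$. By induction on the steps, $v$, $w$ and $y$ have deterministic bounds there. By (8) and the lower bound on $G$, so do $V$, its drift and its possible jumps. Since each clock has rate one, the compensation formula for Poisson processes gives $\mathbb E\,U(\min(t,\tau_N))\le C$.

Now $U\ge-t\Delta$ up to time $t$, and $\tau_N\to\infty$ almost surely. Fatou's lemma yields $\mathbb E\,U(t)\le C$, that is,

$$
\mathbb E\,V(t)\le e^{\varepsilon_0t/20}(C+t\Delta).
$$

Finally, (7) and (9) give $W(t)\ge\eta e^{t\,r(s(t))/100}$. By convexity of $G$, the remaining terms of $V(t)$ sum to at least $t\,[G(s(t))-G_{\min}]$. ∎

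Theorem 2.2 is deduced from (10) in the Appendix.

## 4. Analysis of the adaptive preconditioner

This section proves Lemma 3.2. When the weight of a row changes, the centres $v_j/w$ in (3) move away from the current contributions $u_j$. The term $\|v-\omega u\|^2$ in $Q_1$ pays for this discrepancy while $\|u\|$ is moderate. The function $Q_2$ takes over when $\|u\|$ is large.

### Ranges of the two regimes

We claim that

$$
\|u\|^2>24\ \text{ in regime 2},\qquad\|u\|^2<149\ \text{ in regime 1}. \tag{14}
$$

Put $Z=\Psi_1+\|v\|^2>0$, and note from (5) that $H_1,H_2>0$. If $\|u\|^2\le24$, then $\langle u,v\rangle\ge0$ gives

$$
H_1^2\le5\cdot\tfrac98Z<6Z\le H_2^2,
$$

so the row is in regime 1.

Suppose next that $149\le\|u\|^2\le150$. Insert $\|v-\omega u\|^2\ge\frac12\omega^2\|u\|^2-\|v\|^2$ into $Q_1$ and minimize over $\omega$. We obtain

$$
H_1^2\ge\tfrac78\big(2+\tfrac{149}{16}\big)Z>9.895\,Z>6e^{1/2}Z\ge H_2^2,
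$$

so the row is in regime 2. This proves (14).

The formulas for $\omega_1$ and $\omega_2$ also give

$$
\frac{\Psi_1}{w^2}\le2+\frac{\|u\|^2}8\le21\ \text{ in regime 1},\qquad
\frac{\Psi_2+\|v\|^2}{w^2}=6\ \text{ in regime 2}. \tag{15}
$$

### Proof of (a) and (b)

In either regime, (5) gives

$$
H_k\ge\sqrt{2(\Psi_k+\|v\|^2)}\ge\sqrt{\Psi_k}+\|v\|.
$$

Moreover $\sqrt{\Psi_k}\ge\eta e^{\theta/100}$, and (15) gives $y\le\sqrt{21\Psi_k}/100\le\sqrt{\Psi_k}/20$. This proves (a).

For fixed $(u,v)$, each $H_k$ is real-analytic in $\theta$, with derivative $\Psi_k/(100\,\omega_k)>0$. The function $H$ is either $H_2$ or $\min(H_1,H_2)$. Two real-analytic functions on $\mathbb R$ are identical or agree only at isolated points. This proves (b).

### Proof of (c) and (d)

Write $c=v/w$ and $d_j=\hat u_j-u_j$. In both regimes we use the identities

$$
\frac{(w\hat u_j)^2-v_j^2}{2w}-\hat u_j(w\hat u_j-v_j)=-\frac w2(\hat u_j-c_j)^2,\qquad
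\sigma yd_j=\frac{\Psi_k}{2w}\cdot\frac{\sigma d_j}{50}, \tag{16}
$$

and the inequality $e^z\le1+z+\frac34z^2$, valid for $z\le1$.

*Regime 1.* A step increases $\|u\|^2$ by at most one. By (14), the new value is at most $150$. Hence $H(\xi^j)$ is at most the value of $Q_1$ at the state $\xi^j$ and the old weight $w$. At that state, the $j$th coordinate of $v-wu$ is zero. With $z_j=\sigma d_j/50$, (16) gives

$$
e_j\le\frac w2\Big[\frac{\Psi_1}{w^2}(e^{z_j}-1-z_j)-(\hat u_j-c_j)^2-\frac18(c_j-u_j)^2\Big].
$$

By the Cauchy–Schwarz inequality, $(\hat u_j-c_j)^2+\frac18(c_j-u_j)^2\ge d_j^2/9$. Using (15),

$$
e_j\le\frac w2\Big[\frac{21\cdot3}{4\cdot2500}-\frac19\Big]d_j^2\le0 .
$$

This proves (c) and (d) in regime 1.

*Regime 2.* The inequality $H\le H_2$ holds at every state. Thus $H(\xi^j)$ is at most the value of $Q_2$ at $\xi^j$ and the old weight. The step multiplies $\Psi_2$ by $e^{z_j}$, where

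$$
z_j=\frac{\sigma d_j}{50}+\frac{\hat u_j^2-u_j^2}{300},\qquad|z_j|\le\frac2{75}|d_j|<1 .
$$

Since $\frac34z_j^2\le d_j^2/1875\le(\hat u_j^2+u_j^2)/900$, we have

$$
e^{z_j}-1-\frac{\sigma d_j}{50}\le\frac{2\hat u_j^2-u_j^2}{450}.
$$

By (16),

$$
e_j\le\frac w2\Big[\frac{\Psi_2}{w^2}\cdot\frac{2\hat u_j^2-u_j^2}{450}-(\hat u_j-c_j)^2\Big]. \tag{17}
$$

If $u_j=c_j=0$, the right side is nonpositive because $\Psi_2/w^2\le6$. This is (d).

For (c), we have $\|c\|^2\le6$ by (15) and $\|u\|^2>24$ by (14). Therefore

$$
2\|\hat u\|^2-\|u\|^2\le4\|\hat u-c\|^2+4\|c\|^2-\|u\|^2\le4\|\hat u-c\|^2 .
$$

Summing (17) over $j$ gives $\sum_je_j\le\frac w2\big(\frac{24}{450}-1\big)\|\hat u-c\|^2\le0$. ∎

## 5. Applications to optimal transport and resource sharing

Throughout this section $h=0$ and $\Lambda=0$, so $C=\delta$.

### Transport with congestion

In the service model of Bilenne (2024), customer classes of masses $\mu_1,\dots,\mu_m>0$ are assigned to sites of capacities $\nu_1,\dots,\nu_p$:

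$$
\min_{x\ge0}\ \sum_j\phi_j(x_j)\quad\text{subject to}\quad\sum_jx_{ij}=\mu_i,\qquad\sum_ix_{ij}\le\nu_j. \tag{OT}
$$

Here $\phi_j$ collects the transport and congestion costs of site $j$. We allow any nonnegative, convex, lower semicontinuous function.

**Corollary 5.1.** *Suppose that (OT) has a finite optimal value $G^*$, and put $\beta=\min(1,\max_j\nu_j/\min_i\mu_i)$. Algorithm 1 produces nonnegative schedules that respect all site capacities and satisfy*

$$
\mathbb E\,G(s(t))\le G^*+\frac\delta t,\qquad
\mathbb E\max_i\frac{|\sum_js_{ij}(t)-\mu_i|}{\mu_i}\le\frac{100\sqrt\beta}t\log\Big(6m\Big(1+\frac{tG^*}\delta\Big)\Big).
$$

*Proof.* Include the capacity and sign constraints in $g_j$, and write the demands as $2m$ inequalities. Every feasible schedule satisfies $\sum_jx_{ij}^2\le\mu_i\max_jx_{ij}\le\beta\mu_i^2$. Apply Theorem 2.2(ii) with $\rho_i=\sqrt\beta\,\mu_i$ and $\Delta\le G^*$. ∎

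The relative guarantee covers every class, however small, and requires no spare capacity. For the separable quadratic congestion in Bilenne's experiments, (3) is a continuous quadratic knapsack problem, solvable in $O(m)$ operations (Brucker, 1984).

### Resource sharing and multicommodity flows

Let $K_j\subset\mathbb R_{\ge0}^m$ be nonempty, compact and convex, and let $\psi_j:K_j\to\mathbb R$ be convex and lower semicontinuous. Problem 1.5 of Chen et al. (2025) is

$$
F^*=\min_{x_j\in K_j}F(x),\qquad F(x)=\sum_{j=1}^p\psi_j(x_j)+\Big\|\sum_{j=1}^px_j\Big\|_\infty .
$$

**Corollary 5.2.** *Let $0<\varepsilon\le1$, and let $\lambda>0$ be a known bound on $\|\sum_jx_j^*\|_\infty$ for some minimizer $x^*$. One can find $s\in\prod_jK_j$ with $\mathbb E\,F(s)\le F^*+\varepsilon\lambda$ by solving, in expectation,*

$$
O\big(p\,\varepsilon^{-1}\log(2m)+p\log p\big)
$$

*subproblems. Each minimizes one $\psi_j$ plus a separable convex quadratic over the intersection of $K_j$ with a box.*

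*Proof.* Add an agent with variable $x_0\in[0,\lambda]$ and cost $x_0$. Impose $\sum_{j\ge1}x_{ij}-x_0\le0$ for every $i$, and take $\rho_i=\delta=\sqrt2\,\lambda$. With $x_0^*=\|\sum_{j\ge1}x_j^*\|_\infty$, the point $x^*$ is feasible and admissible, and $G(x^*)=F^*$. On $\operatorname{dom}G$,

$$
F^*\le F(x)\le G(x)+\sqrt2\,\lambda\,r(x).
$$

Theorem 2.2(i) therefore applies with $B=\sqrt2\,\lambda$, and gives

$$
\mathbb E\,F(s(t))-F^*\le\frac{\sqrt2\,\lambda\,\big(1+200\log(303m)\big)}t .
$$

Take $t=300\,\varepsilon^{-1}\log(303m)$. ∎

If $\lambda$ is known only within a polynomial range, run the method for every power of two in that range. Discard runs with an empty subproblem and keep the best output. Since $F\ge F^*$, Markov's inequality and repetition give a high-probability guarantee at a further logarithmic cost.

For directed multicommodity flow, $K_j$ is the set of flows of commodity $j$, scaled by the edge capacities. Each subproblem is then a single-commodity convex flow problem. Thus $\tilde O(p/\varepsilon)$ single-commodity optimizations suffice for $p$ commodities. This answers, with a randomized algorithm, the question in Section 1.1 of Chen et al. (2025).

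### Linear inequalities with arbitrary signs

**Corollary 5.3.** *Let $A\in\mathbb R^{m\times n}$ have $N$ nonzero entries and no zero row or column. Suppose that $Ax\le b$ has a solution in $[-1,1]^n$, and let $0<\varepsilon\le1$. In an expected $O(N\varepsilon^{-1}\log(3m)+N\log n)$ operations, one can find a point of the cube whose largest Euclidean distance to the $m$ half-spaces has expectation at most $\varepsilon$. Exponentials, square roots and random draws count as single operations.*

*Proof.* Use one agent per coordinate, with $g_j$ the indicator of $[-1,1]$. Let $\rho_i$ be the Euclidean norm of row $i$. Every point of the cube is admissible, $\Delta=0$, and $r$ is the largest distance in question. Apply Theorem 2.2(ii) with $t=100\,\varepsilon^{-1}\log(3m)$.

Each row stores $\|u_i\|^2$, $\|v_i\|^2$, $\langle u_i,v_i\rangle$, its residual, and the integral in (2) with a time stamp. Each agent stores its own integral in the same way. A step then costs a constant number of operations per nonzero entry of its column. ∎

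Area convexity gives the corresponding statement with the $\ell_1$ norm of each row in place of its Euclidean norm. See Sidford and Tian (2018) and Carmon et al. (2020) for coordinate methods whose bounds depend on how the nonzero entries are distributed.

## Appendix A. Proofs of Theorems 2.2 and 2.3

### A.1. Upper bounds

*Proof of Theorem 2.2.* Write $s=s(t)$. Since $s\in X$, we have $G(s)\ge G_{\min}$, and (10) implies

$$
\mathbb E\exp\Big(\frac{t\,(r(s)-5\varepsilon_0)}{100}\Big)\le\frac{C+t\Delta}\eta=e^{L(t\Delta)} .
$$

The inequalities of Jensen and Markov give (ii) and its version for inconsistent constraints.

If $Ax^*\le b$, then $\varepsilon_0=0$, and (10) becomes

$$
\eta\,\mathbb E\,e^{t\,r(s)/100}+t\,\mathbb E\,[G(s)-G(x^*)]\le C. \tag{18}
$$

This proves the bound on $\mathbb E\,G(s)$.

For (i), put $\zeta=t\,\mathbb E\,r(s)/100\ge0$. By (18), Jensen's inequality, and $\max(1,\zeta)\le e^{\zeta/2}$,

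$$
\eta e^\zeta\le C+100B\zeta\le(C+100B)\,e^{\zeta/2}.
$$

Hence $\zeta\le2L(100B)$, which is the first bound. The second follows from

$$
|G(s)-G(x^*)|\le G(s)-G(x^*)+2B\,r(s).
$$

Finally, if $x^*$ is optimal and $y^*\ge0$ is a multiplier, then

$$
G(x)-G(x^*)\ge-\langle y^*,Ax-b\rangle\ge-r(x)\sum_i\rho_iy_i^*,
$$

which justifies the stated value of $B$. ∎

### A.2. Lower bound

The argument uses indistinguishability on graphs of large girth (Linial, 1992). Edge subdivision is used for a similar purpose by Chang and Li (2023).

*Proof of Theorem 2.3.* By Erdős and Sachs (1963), there is a 3-regular graph of girth at least $\gamma$ with $N\le2^{\gamma+1}$ vertices. Replace each edge by a path of $\ell$ edges, where

$$
\ell=\lceil(2R+3)/\gamma\rceil\le4R/\gamma .
$$

The resulting graph has girth at least $2R+3$. It has $m=3N\ell/2\le4R\,2^\gamma$ edges and $p=m-N/2$ vertices.

Each edge is a customer class of mass one. Each vertex is a site, with variables only for its incident classes. For an edge $f$, let $U_f$ be the set of vertices within distance $R$ of an endpoint of $f$. The instance $I_f$ gives capacity $1$ to the sites in $U_f$ and capacity $3$ to all others. All instances share the same $A$ and $b$, and every feasible schedule satisfies (1) with $\rho_i=1$.

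Each $I_f$ is feasible. Indeed, $U_f$ induces a tree, since an edge outside a breadth-first tree grown from $f$ would close a cycle of length at most $2R+2$. Root this tree and assign each of its edges to the child endpoint. Assign every other edge to an endpoint outside $U_f$. No capacity is exceeded.

Fix an $R$-local algorithm and its random seed. In every instance $I_f$ with $f$ incident to $j$, all sites within distance $R$ of $j$ have capacity one. Site $j$ therefore returns the same vector $s_j$ in all these instances, and its total mass is at most one. Consequently,

$$
\sum_{f=\{j,j'\}}\big(1-s_{fj}-s_{fj'}\big)\ge m-p=\frac m{3\ell}.
$$

Taking expectations over the seed, some class $f$ has an expected shortfall of at least $1/(3\ell)\ge\gamma/(12R)$ in the instance $I_f$. Finally, $R\le2^\gamma$ gives $\log m\le(\gamma+1)\log4\le2\gamma$. ∎
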